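# Sharp eigengap thresholds for feature map estimation in latent position graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the $d$-dimensional truncated feature map of a positive definite link function can be recovered from a latent position graph with $n$ vertices, degree scale $\Delta\ge\log n$ and eigengap $\delta$. Tang, Sussman and Priebe bounded the mean squared error of the adjacency spectral embedding by a multiple of $d\log n/(\Delta\delta^4)$. We show that, up to absolute constants and truncation at one, the minimax risk is $1/(nd\delta^2)+d/(\Delta\delta+\sqrt\Delta)$. For fixed $d\ge2$, consistent estimation is therefore possible exactly when $\delta\sqrt n\to\infty$. This condition does not involve the sparsity, and it is necessary even when the latent positions and the link function are observed. We also find the worst-case risk of the adjacency spectral embedding, which needs $\delta\Delta\to\infty$ in addition. A degree correction of Bethe Hessian type closes the difference.

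## 1. Introduction

In kernel principal component analysis one observes
$$X_1,\dots,X_n\overset{\text{i.i.d.}}{\sim}F,$$
knows a positive definite kernel $\kappa$, and estimates the map $\Phi_d$ built from the $d$ leading eigenfunctions of the integral operator of $\kappa$. The difficulty is governed by the eigengap $\delta=\lambda_d-\lambda_{d+1}$, and a gap $\delta\gg n^{-1/2}$ suffices [23].

Here neither the $X_i$ nor $\kappa$ is available. We see only a graph in which $i$ and $j$ are joined with probability $\rho\kappa(X_i,X_j)$, so that expected degrees are at most $\Delta=n\rho$. Tang, Sussman and Priebe [18, Theorems 3.1 and 5.1] proved that the adjacency spectral embedding recovers the vectors $\Phi_d(X_i)$, up to rotation, with mean squared error $O(d\log n/(\Delta\delta^4))$. Their universally consistent vertex classifier rests on this bound. Later analyses of infinite-rank kernels [10, 17] still require the gap to exceed the noise level $\Delta^{-1/2}$, which for $\Delta=\log n$ is far larger than $n^{-1/2}$.

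We show that the minimax risk is of order
$$1\wedge\Big(\frac1{nd\delta^2}+\frac d{\Delta\delta+\sqrt\Delta}\Big),\tag{1.1}$$
and that, for $d\le\sqrt\Delta$, the worst-case risk of the adjacency spectral embedding is of order
$$1\wedge\Big(\frac1{nd\delta^2}+\frac d{\Delta\delta}\Big).\tag{1.2}$$
The constants are absolute. Nothing is assumed about rank, smoothness, eigenvalue decay or the size of the eigenfunctions. For fixed $d\ge2$, the conditions for uniform consistency compare as follows.

| | Condition on the gap |
|---|---|
| Guarantee of [18] | $\delta\gg(\log n/\Delta)^{1/4}$ |
| Adjacency spectral embedding (necessary and sufficient) | $\delta\gg\max(\Delta^{-1},n^{-1/2})$ |
| Best estimator (necessary and sufficient) | $\delta\gg n^{-1/2}$ |
| Best estimator given $\kappa$ and the $X_i$ | $\delta\gg n^{-1/2}$ |

Thus a graph of logarithmic degree resolves the same gaps as the noiseless kernel matrix, but its adjacency eigenvectors do not. The following procedure reaches the optimal threshold without knowing $\delta$.

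> **Algorithm 1** (Bethe Hessian embedding)
>
> **Input:** the adjacency matrix $A$, the dimension $d$ and the scale $\Delta$.
>
> *Step 1.* With $D$ the diagonal matrix of degrees, put $H_t=\dfrac A\Delta-\dfrac{D-I}{\Delta^2t}$.
>
> *Step 2.* Let $\hat t$ be the largest $t\ge\Delta^{-1/2}$ that equals the $d$th largest eigenvalue of $H_t$. If there is none, let $\hat t=\Delta^{-1/2}$.
>
> *Step 3.* Compute the $d$ leading eigenpairs $(h_j,\hat v_j)$ of $H_{\hat t}$.
>
> **Output:** the $n\times d$ matrix $\hat Z$ with columns $\sqrt{n\max(h_j,0)}\,\hat v_j$.

In Step 2, $\Delta t$ must be a real eigenvalue of $\begin{pmatrix}A&I-D\\ I&0\end{pmatrix}$, so there are at most $2n$ candidates.

Section 2 fixes notation and reviews earlier work. Section 3 proves the upper bounds, and Section 4 proves matching lower bounds. Section 5 gives consequences for the eigenvectors of the kernel matrix and for eigenvalue estimation.

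A word on scope: we work in the sparsity range $\Delta\ge\log n$ considered in [18], and we treat $\rho$ as known, since it is confounded with the scale of $\kappa$. Our lower bounds concern estimation of $\Phi_d$ and say nothing about classification error.

## 2. Framework

Let $\mathcal X$ be a compact metric space, $F$ a Borel probability measure on it, and $\kappa:\mathcal X^2\to[0,1]$ a continuous positive definite kernel. Its integral operator on $L^2(F)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and orthonormal eigenfunctions $\psi_j$. We pad with zeros when the rank is finite. Put
$$\Phi(x)=(\sqrt{\lambda_j}\,\psi_j(x))_{j\ge1}\in l_2,\qquad\delta_d=\lambda_d-\lambda_{d+1}.$$
By Mercer's theorem, $\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle$ on the support of $F$. Hence $\sum_j\lambda_j\le1$ and $\delta_d\le\lambda_d\le1/d$. Let $\Phi_d$ consist of the first $d$ coordinates of $\Phi$, and let $\mathbf\Phi_d$ be the matrix with rows $\Phi_d(X_i)$.

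Write $K=(\kappa(X_i,X_j)/n)_{i,j}$, with eigenvalues $\ell_1\ge\dots\ge\ell_n\ge0$ and orthonormal eigenvectors $v_k$. Its trace is at most one. For $\rho\in(0,1]$ put $\Delta=n\rho$ and $P=\Delta K$. Given $X=(X_1,\dots,X_n)$, the matrix $A$ is symmetric with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$.

The adjacency spectral embedding $Z_A$ is the output of Step 3 with $A/\Delta$ in place of $H_{\hat t}$. In the notation of [18], it is $\rho^{-1/2}U_AS_A^{1/2}$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Hilbert–Schmidt and nuclear norms. The loss between $n\times d$ matrices is
$$\mathcal L(Z,Z')=\frac1n\min_{O\text{ orthogonal}}\|ZO-Z'\|_F^2=\frac1n\big(\|Z\|_F^2+\|Z'\|_F^2-2\|Z^TZ'\|_*\big).$$
Its square root satisfies the triangle inequality. For isometries $O_1,O_2$ from $\mathbb R^d$ into a common Hilbert space, the second formula gives
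$$n\mathcal L(Z,Z')\le\|ZO_1^T-Z'O_2^T\|_F^2.\tag{2.1}$$

Throughout, $\Delta\ge\log n$, $d<n$, and $n$ exceeds an absolute constant. The letters $c,C$ and the symbol $\asymp$ refer to positive absolute constants. By [11, Theorem 5.2] and Chernoff's bound, there is an absolute $C_0\ge1$ such that
$$\Omega=\Big\{\|A-P\|\le C_0\sqrt\Delta,\ \ \max_iD_{ii}\le C_0\Delta\Big\}\quad\text{satisfies}\quad\mathbb P(\Omega^c\mid X)\le n^{-10}.\tag{2.2}$$

### 2.1. Related work

Lei [10] and Tang and Cape [17] give refined analyses of spectral embeddings for infinite-rank kernels. The latter work obtains row-wise expansions, a stronger type of conclusion than ours, when the gap in the spectrum of $P$ is at least of order $\sqrt\Delta$. Minimax rates for latent positions in finite-rank models are studied in [21, 22]. There the whole signal is estimated, so close signal eigenvalues need not be separated.

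For low-rank signals, it is known that random noise permits gaps below the noise level. The bounds of O'Rourke, Vu and Wang [14] contain a second-order term that corresponds to $d/(\Delta\delta)$ in (1.2). Liu, Wang and Wang [12] quantify the bias that unequal variances cause in truncated embeddings of finite-rank graphs. Cheng, Wei and Chen [3] resolve gaps within logarithmic factors of the entrywise noise, for incoherent low-rank matrices with independent *asymmetric* noise. Their result is the closest precedent for Theorem 5.1(i) below. We know of no earlier determination of (1.1) or (1.2).

The matrix $tI-H_t$ is a multiple of the Bethe Hessian of Saade, Krzakala and Zdeborová [15]. Tuning it so that a prescribed eigenvalue vanishes was proposed by Dall'Amico, Couillet and Tremblay [4] as a remedy for degree heterogeneity. Rigorous results on it and on the related nonbacktracking matrix include [2, 5, 16]. What we add to this line of work is an analysis at the optimal resolution, uniform over all kernels.

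Our proofs borrow three ideas: the weighted Ihara–Bass matrix [1, 20], sums over self-avoiding paths [8, 13], and the fact that multiplicative perturbations are controlled by relative gaps [6].

## 3. Estimation of feature maps

The following theorem covers both estimators. They differ only in the last term, which is a bias.

**Theorem 3.1.** *Suppose $\delta_d>0$. Let $(Z,N)$ be either $(\hat Z,n)$ or $(Z_A,\Delta)$. Then*
$$\mathbb E\,\mathcal L(Z,\mathbf\Phi_d)\le C\Big(\frac{\lambda_d}{n\delta_d^2}+\frac d{\Delta\lambda_d+\sqrt\Delta}+\frac d{N\delta_d}\Big).$$

Here is the idea of the proof. As an additive perturbation of $K$, the matrix $H_t$ has error of order $\Delta^{-1/2}$. We show that almost all of this error is multiplicative: $(H_t-tI)Y$ is very close to $K-tI$ for some $Y$ near the identity. Such a factor barely mixes the positive and negative eigenspaces, however small the gap between them. Step 2 of the algorithm places the change of sign at the $d$th eigenvalue.

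Until the proof of Theorem 3.1 we condition on $X$. We use only that $K$ is positive semidefinite with entries in $[0,1/n]$. Fix $t\in[C_1\Delta^{-1/2},2]$, where $C_1\ge2$ is a large absolute constant, and put
$$u=\frac1{\Delta t},\qquad\varepsilon=\frac1{t\sqrt\Delta},\qquad W_{ij}=u(A_{ij}-P_{ij})\quad(i\ne j).$$
Then $|W_{ij}|\le u\le\varepsilon\le1/C_1$ and $\mathbb EW_{ij}^2\le\varepsilon^2/n$. With $f(w)=w/(1-w^2)$ and $g(w)=w^2/(1-w^2)$, define a symmetric matrix $\mathcal B(W)$ by
$$(\mathcal B(W)y)_i=y_i+\sum_{j\ne i}\big(g(W_{ij})y_i-f(W_{ij})y_j\big).$$

We first construct an approximate inverse of $\mathcal B(W)$. A *path* is a sequence of distinct vertices, and its weight is the product of the $W_{ij}$ along it. Let $S_{ij}$ be the total weight of the paths from $i$ to $j$, so that $S_{ii}=1$.

**Lemma 3.2.** *For deterministic unit vectors $v,w$,*
$$\mathbb E\langle w,(S-I)v\rangle^2\le\frac{C\varepsilon^2}n,\qquad\mathbb E\|\mathcal B(W)Sv-v\|^2\le\frac{C\varepsilon^2}n.$$

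*Proof.* Products of the $W_{ij}$ over distinct edge sets are orthogonal, and a product over $k$ edges has second moment at most $(\varepsilon^2/n)^k$. At most $n^{k-1}$ paths of length $k$ have given endpoints, and each edge set comes from at most two paths. The first expectation is therefore at most $2\sum_{k\ge1}\varepsilon^{2k}/n$.

Let $y=Sv$. Thus $y_i$ is a sum, over paths from $i$, of the weight times the value of $v$ at the last vertex. For $j\neq i$, let $a_{ij}$ be the part of this sum from paths avoiding $j$. Let $b_{ij}$ be the part from paths that visit $j$ at step two or later. Then
$$y_i=v_i+\sum_{j\ne i}W_{ij}a_{ji},\qquad y_i=a_{ij}+W_{ij}a_{ji}+b_{ij}.$$
The second identity, used for both $(i,j)$ and $(j,i)$, gives
$$g(W_{ij})y_i-f(W_{ij})y_j=-W_{ij}a_{ji}+g(W_{ij})b_{ij}-f(W_{ij})b_{ji}.$$
Summing over $j$ and using the first identity,
$$(\mathcal B(W)y-v)_i=\sum_{j\ne i}\big(g(W_{ij})b_{ij}-f(W_{ij})b_{ji}\big).\tag{3.1}$$

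Since $W_{ij}$ takes at most two values, each of $f(W_{ij})$ and $g(W_{ij})$ has the form $\alpha_{ij}+\beta_{ij}W_{ij}$ with deterministic coefficients. The mean value theorem gives $|\beta_{ij}|\le3$, and taking expectations gives $|\alpha_{ij}|\le2\varepsilon^2/n$.

This splits (3.1) into four sums. Each is indexed by paths of length $k\ge2$ with one marked vertex at step two or later. In a given sum, each marked path contributes to a single coordinate $i$.

In an $\alpha$ sum, the monomial consists of the $k$ edges of the path. In a $\beta$ sum it also contains the chord from the first vertex to the marked one, which is not an edge of the path. In both cases a monomial arises from at most $2(k+1)$ marked paths. At most $kn^k$ marked paths of length $k$ have a given last vertex. Orthogonality now yields
$$\mathbb E\|\mathcal B(W)y-v\|^2\le C\sum_{k\ge2}k^2n^k\Big(\frac{\varepsilon^2}n\Big)^k\Big(\frac{\varepsilon^4}{n^2}+\frac{\varepsilon^2}n\Big)\le\frac{C\varepsilon^2}n.\qquad\square$$

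The next result puts the perturbation in multiplicative form.

**Proposition 3.3.** *On $\Omega$ there are matrices $Y,R_1,R_2$ such that*
$$(H_t-tI)Y=K-tI+R_1+R_2,\qquad\|Y-I\|\le C\varepsilon,\qquad\|R_1\|\le\frac C{nt},$$
*and $\mathbb E[1_\Omega\|R_2v\|^2]\le C/(n\Delta t)$ for every deterministic unit vector $v$.*

*Proof.* Because $A$ has entries in $\{0,1\}$,
$$\mathcal B(uA)=\frac{I-uA+u^2(D-I)}{1-u^2}=-\frac{H_t-tI}{t(1-u^2)}.$$
Put $L=\mathcal B(W)$ and $R_0=\mathcal B(uA)-L+uP$. Since $tuP=K$,
$$(1-u^2)^{-1}(H_t-tI)=K-tL-tR_0.\tag{3.2}$$
With $\tilde f(w)=f(w)-w$, the entries of $R_0$ are
$$(R_0)_{ij}=\tilde f(W_{ij})-\tilde f(uA_{ij})\ \ (i\ne j),\qquad(R_0)_{ii}=uP_{ii}+\sum_{j\ne i}\big(g(uA_{ij})-g(W_{ij})\big).\tag{3.3}$$
The interval from $W_{ij}$ to $uA_{ij}$ has length at most $u\rho$. On it, $|\tilde f'|$ and $|g'|$ are at most $Cu(A_{ij}+\rho)$. Bounding the norm by the largest absolute row sum gives, on $\Omega$,
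$$\|R_0\|\le u\rho+Cu^2\rho\Delta\le\frac C{nt^2}\le C\varepsilon^2.$$
Also
$$L-I=\frac{u^2D-u^3A}{1-u^2}-u(A-P)-R_0$$
has norm at most $C\varepsilon$. For large $C_1$, the matrix $\Xi=L^{-1}-I$ therefore exists and $\|\Xi\|\le C\varepsilon$.

Write $K=(K-tI)J+K'$, where
$$J=\sum_{\ell_k\ge2t}\frac{\ell_k}{\ell_k-t}v_kv_k^T,\qquad K'=\sum_{\ell_k<2t}\ell_kv_kv_k^T.$$
Since $\operatorname{tr}K\le1$, each $G\in\{K',tJ\}$ satisfies $\|G\|\le2t$ and $\|G\|_F^2\le2t$. We have
$$(K-tL)L^{-1}=(K-tI)(I+J\Xi)+K'\Xi.$$
Set $M=(I+J\Xi)^{-1}$ and
$$Y=(1-u^2)^{-1}L^{-1}M,\qquad R_1=-t(1-u^2)R_0Y,\qquad R_2=K'\Xi M.$$
The claimed identity follows from (3.2), and the bounds on $Y$ and $R_1$ follow from those above.

Since $M=I-MJ\Xi$, we have $\|R_2v\|\le\|K'\Xi v\|+C\|tJ\Xi v\|$. Moreover,
$$\Xi v=(S-I)v-L^{-1}(LSv-v).$$
Apply the first bound of Lemma 3.2 to the rows of $G$, and the second to $LSv-v$. This gives
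$$\mathbb E[1_\Omega\|G\Xi v\|^2]\le C\big(\|G\|_F^2+\|G\|^2\big)\frac{\varepsilon^2}n\le\frac{Ct\varepsilon^2}n=\frac C{n\Delta t}.\qquad\square$$

We now treat the two estimators together. For $\hat Z$, let $H=H_{\hat t}$. For $Z_A$, let $H=A/\Delta$ and let $\hat t$ be its $d$th largest eigenvalue. Denote the eigenpairs of $H$, in decreasing order, by $(h_j,\hat v_j)$. In both cases
$$h_d\le\hat t,\qquad h_d=\hat t\ \text{ if }\hat t>\Delta^{-1/2},\qquad\|H-K\|\le2C_0\Delta^{-1/2}\ \text{ on }\Omega.\tag{3.4}$$
When Step 2 finds no solution, the first claim holds because the $d$th eigenvalue of $H_s-sI$ is continuous in $s$ and tends to $-\infty$.

Put $c_{jk}=\langle\hat v_j,v_k\rangle$. For $\gamma>0$, let $Q(t,\gamma)$ be the sum of $c_{jk}^2$ over the set
$$\mathcal I=\begin{cases}\{(j,k):j\ge d,\ k\le d,\ \ell_k\ge t+\gamma\}&\text{if }\hat t\le t,\\ \{(j,k):j\le d,\ \ell_k\le t-\gamma\}&\text{if }\hat t>t.\end{cases}$$
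It measures how much of the eigenvectors of $K$ falls on the wrong side of the cut.

**Proposition 3.4.** *With $N$ as in Theorem 3.1,*
$$\mathbb E[1_\Omega Q(t,\gamma)]\le\frac C{t^2}\Big(\frac d\Delta+\frac1{n\Delta\gamma^2}+\frac d{N^2\gamma^2}\Big).$$

*Proof.* For $\hat Z$,
$$H-\hat tI=H_t-tI+(t-\hat t)(I+\Gamma),\qquad\Gamma=-\frac{D-I}{\Delta^2t\hat t}.$$
On $\Omega$ we have $\|\Gamma\|\le C_0\varepsilon$, because $\hat t\ge\Delta^{-1/2}$. For $Z_A$ the same identity holds with $\Gamma=0$ and an added term $(D-I)/(\Delta^2t)$, whose product with $Y$ we absorb into $R_1$. In both cases, with $Y'=(I+\Gamma)Y$,
$$(H-\hat tI)Y=K-tI+(t-\hat t)Y'+R_1+R_2,\qquad\|Y'-I\|\le C\varepsilon,\quad\|R_1\|\le\frac C{Nt}.$$
Write $[M]_{jk}=\hat v_j^TMv_k$. Taking this entry on both sides and rearranging gives
$$\big((\ell_k-t)+(t-\hat t)+(\hat t-h_j)\big)c_{jk}=-(\hat t-h_j)[Y-I]_{jk}-(t-\hat t)[Y'-I]_{jk}-[R_1+R_2]_{jk}.$$
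For $(j,k)\in\mathcal I$, the three differences on the left are all nonnegative or all nonpositive, by (3.4). The first has absolute value at least $\gamma$. Hence
$$|c_{jk}|\le|[Y-I]_{jk}|+|[Y'-I]_{jk}|+\gamma^{-1}|[R_1+R_2]_{jk}|.$$
We use this for the at most $2/t$ indices $k$ with $\ell_k\ge t/2$. Other indices occur only when $\hat t>t$. For them $h_j-\ell_k\ge t/2$, so $|c_{jk}|\le2t^{-1}|[H-K]_{jk}|$.

The set $\mathcal I$ lies within $d$ rows or within $d$ columns, so $\sum_{\mathcal I}[M]_{jk}^2\le d\|M\|^2$ for every $M$. Therefore, on $\Omega$,
$$Q(t,\gamma)\le Cd\varepsilon^2+\frac C{\gamma^2}\Big(d\|R_1\|^2+\sum_{\ell_k\ge t/2}\|R_2v_k\|^2\Big).$$
Take expectations and apply Proposition 3.3. $\square$

Two elementary lemmas, proved in the Appendix, pass from eigenspaces to embeddings. The squared Frobenius distance between the projections onto the $d$ leading eigenvectors of $H$ and of $K$ is
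$$p=2\sum_{k\le d<j}c_{jk}^2=2\sum_{j\le d<k}c_{jk}^2\le2d.\tag{3.5}$$

**Lemma 3.5.** *Let $G=\sum_k\mu_kv_kv_k^T$ with $\mu_1\ge\dots\ge\mu_n\ge0$ and $\mu_d>0$. Let $Z_G$ have columns $\sqrt{n\mu_k}\,v_k$, $k\le d$, and put $e=\|H-G\|$. Then*
$$\mathcal L(Z,Z_G)\le\frac{14de^2}{\mu_d+e}+4\mu_dp.$$

**Lemma 3.6.** *Let $G=\sum_{k\le n}\lambda_kv_kv_k^T$. There is a function $\sigma\ge0$ of $X$ with $\mathbb E\sigma^2\le1/n$ such that*
$$\sum_{k\le n}(\ell_k-\lambda_k)^2\le\sigma^2,\qquad\mathcal L(Z_G,\mathbf\Phi_d)\le\frac{4\lambda_d\sigma^2}{\delta_d^2}.$$

*Proof of Theorem 3.1.* The loss is always at most $Cn^2$, so the contribution of $\Omega^c$ is negligible. Take $G$ as in Lemma 3.6. On $\Omega$ we have $e\le2C_0\Delta^{-1/2}+\sigma$, so $\mathbb E[1_\Omega e^2]\le C/\Delta$. The two lemmas give
$$\mathbb E\,\mathcal L(Z,\mathbf\Phi_d)\le C\Big(\frac{\lambda_d}{n\delta_d^2}+\frac d{\Delta\lambda_d+\sqrt\Delta}+\lambda_d\,\mathbb E[1_\Omega p]\Big).$$
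If $\lambda_d<2C_1\Delta^{-1/2}$, the bound $p\le2d$ finishes the proof.

Otherwise take $t=(\lambda_d+\lambda_{d+1})/2\in[\lambda_d/2,\lambda_d]$ and $\gamma=\delta_d/4$. All but $\sigma^2/\gamma^2$ indices satisfy $|\ell_k-\lambda_k|\le\gamma$. Such an index has $\ell_k\ge t+\gamma$ if $k\le d$, and $\ell_k\le t-\gamma$ if $k>d$. Use the first expression in (3.5) when $\hat t\le t$ and the second when $\hat t>t$. This gives $p\le2Q(t,\gamma)+2\sigma^2/\gamma^2$.

By Proposition 3.4 and $\Delta\lambda_d^2\ge1$,
$$\lambda_d\,\mathbb E[1_\Omega p]\le C\min\Big\{d\lambda_d,\ \frac d{\Delta\lambda_d}+\frac{\lambda_d}{n\delta_d^2}+\frac d{N^2\lambda_d\delta_d^2}\Big\}.$$
The smaller of $d\lambda_d$ and $d/(N^2\lambda_d\delta_d^2)$ is at most their geometric mean, which is $d/(N\delta_d)$. $\square$

## 4. Minimax rates and the limit of the adjacency spectral embedding

Let $\mathcal P(d,\delta)$ be the class of all models $(\mathcal X,\kappa,F)$ of Section 2 with $\delta_d\ge\delta$. It is empty for $\delta>1/d$. Our main result is the following.

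**Theorem 4.1.** *Let $2\le d\le n/2$ and $0<\delta\le1/(32d)$. Then, with the infimum over all estimators based on $A$,*
$$\inf_Z\sup_{\mathcal P(d,\delta)}\mathbb E\,\mathcal L(Z,\mathbf\Phi_d)\asymp1\wedge\Big(\frac1{nd\delta^2}+\frac d{\Delta\delta+\sqrt\Delta}\Big).\tag{4.1}$$
*If also $d\le\sqrt\Delta$, then*
$$\sup_{\mathcal P(d,\delta)}\mathbb E\,\mathcal L(Z_A,\mathbf\Phi_d)\asymp1\wedge\Big(\frac1{nd\delta^2}+\frac d{\Delta\delta}\Big),\tag{4.2}$$
*and Algorithm 1 attains (4.1) provided that $d^2\sqrt\Delta\le n$.*

*Remark.* For $d>\sqrt\Delta$ the rate (4.1) is of order one, so no estimator is uniformly consistent. The last proviso holds whenever $d\le n^{1/4}$ or $\Delta\le n^{2/3}$. For comparison, the bound of [18] is vacuous once $d\ge n^{1/5}$.

We use three constructions. The first hides $F$ in the sampling noise, and the second hides the latent positions in the edge noise. The third makes $A$ rank the population eigenvalues in the wrong order. We need the standard inequalities [19, Section 2.4]
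$$\int d\mathbb P\wedge d\mathbb P'\ge\frac12\Big(\int\sqrt{d\mathbb P\,d\mathbb P'}\Big)^2\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}.\tag{4.3}$$
In the next three propositions, $d$ and $\delta$ are as in Theorem 4.1, and worst-case risks are taken over $\mathcal P(d,\delta)$.

**Proposition 4.2.** *Every estimator has worst-case risk at least $c/(1+nd\delta^2)$, even if it is given $\kappa$ and $X$.*

*Proof.* Put $q=d\delta$ and $h=\sqrt{d/(4n)}$, and let $\mathcal X=\{1,\dots,d\}\times\{\pm1\}$. Let $\kappa$ equal $1$ on the diagonal, $q$ between $(a,1)$ and $(a,-1)$, and $0$ elsewhere. For $\omega\in\{\pm1\}^d$, let $F_\omega(a,s)=(1+s\omega_ah)/(2d)$.

In an orthonormal basis, the integral operator consists of $d$ blocks
$$\frac1{2d}\begin{pmatrix}1+h&q\sqrt{1-h^2}\\q\sqrt{1-h^2}&1-h\end{pmatrix},$$
with the heavier point listed first. The eigenvalues are $(1\pm z)/(2d)$, where $z^2=q^2+h^2(1-q^2)$. Thus $\delta_d=z/d\ge\delta$.

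The leading eigenvector of a block has squared entries $(1\pm h/z)/2$. So $\|\Phi_d\|$ equals $r_+$ at heavy points and $r_-$ at light points, where
$$r_\pm^2=\frac{(1+z)(1\pm h/z)}{2(1\pm h)}\le1,\qquad r_+^2-r_-^2=\frac{h(1-q^2)}z.$$
It follows that $(r_+-r_-)^2\ge ch^2/(h^2+q^2)=c/(1+4nd\delta^2)$.

Rotations preserve row norms, so
$$\mathcal L(Z,\mathbf\Phi_d)\ge\frac1n\sum_i\big(\|Z_i\|-\|\Phi_d(X_i)\|\big)^2.$$
Draw $\omega$ uniformly and fix $i$. Condition on the first coordinates $a_1,\dots,a_n$ of the latent positions, whose law does not involve $\omega$, and on all $\omega_a$ with $a\ne a_i$. Let $n_i=\#\{j:a_j=a_i\}$.

The two values of $\omega_{a_i}$ give laws of $(X,A)$ with Hellinger affinity $(1-h^2)^{n_i/2}$. They assign to $\|\Phi_d(X_i)\|$ the values $r_+$ and $r_-$ in some order. By (4.3), the $i$th term has conditional mean at least $(r_+-r_-)^2(1-h^2)^{n_i}/8$. Finally, $\mathbb E(1-h^2)^{n_i}\ge1-h^2(1+n/d)\ge1/2$. $\square$

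The next proof adapts the van Trees argument [7] so that it is unaffected by the unknown rotation.

**Proposition 4.3.** *Every estimator based on $A$ has worst-case risk at least $c\big(1\wedge d/(\Delta\delta+\sqrt\Delta)\big)$.*

*Proof.* Let $\mathcal X=[-1,1]^{d-1}$, with independent coordinates of density $\cos^2(\pi x/2)$. This density has variance $1/3-2/\pi^2>1/8$ and Fisher information $\pi^2$. Put
$$\kappa(x,y)=\tfrac12+b\langle x,y\rangle,\qquad b=\max\{8\delta,\ \min(\Delta^{-1/2},1/(4d))\}\le1/(4d).$$
Then $\kappa\in[1/4,3/4]$ and $\delta_d\ge b/8\ge\delta$. Up to rotation, $\Phi_d(x)=(2^{-1/2},\sqrt b\,x)$.

Let $x^a\in\mathbb R^n$ list the $a$th coordinates of the latent positions, and let $\Pi=\Pi(A)$ be the projection onto the column space of the estimator. Then
$$n\mathcal L(Z,\mathbf\Phi_d)\ge b\sum_{a=1}^{d-1}\|(I-\Pi)x^a\|^2.$$
Let $s^a$ be the gradient in $x^a$ of the logarithm of the joint density of $(X,A)$. That density vanishes on the boundary of the cube, so integration by parts gives
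$$-\mathbb E\langle(I-\Pi)x^a,s^a\rangle=\mathbb E\operatorname{tr}(I-\Pi)\ge n/2.$$
The scores of the prior and of the individual edges are orthogonal, and $P_{ij}(1-P_{ij})\ge3\rho/16$. Hence $\mathbb E\|s^a\|^2\le n(\pi^2+6\Delta b^2)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\mathcal L(Z,\mathbf\Phi_d)\ge\frac{(d-1)b}{4(\pi^2+6\Delta b^2)}.$$
If $8\delta\ge\Delta^{-1/2}$, this is at least $cd/(\Delta\delta)$. Otherwise $b\le\Delta^{-1/2}$, and it is at least $c\min(d/\sqrt\Delta,1)$. $\square$

**Proposition 4.4.** *If $d\le\sqrt\Delta$, the worst-case risk of $Z_A$ is at least $c\big(1\wedge d/(\Delta\delta)\big)$.*

*Proof.* Let $r=C_2d$. The integer $C_2$, and then a small $\eta\le1/(8C_2)$, will be fixed as absolute constants. The constants $C$ and $c_2$ below depend on neither. Put
$$\lambda=\eta\min\Big(\frac1d,\frac1{\Delta\delta}\Big),\qquad\beta=\frac1{\Delta\lambda},\qquad\theta=\lambda+\frac\beta{512}.$$
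If $nd\delta^2<1$ or $\lambda<\eta^{-1}\Delta^{-1/2}$, the claim follows from Proposition 4.2 or 4.3, respectively. So assume neither holds. With $E=A/\Delta-K$, we then have
$$(nd)^{-1/2}\le\delta\le\eta\beta,\qquad\beta\le\eta^2\lambda,\qquad\lambda r\le\tfrac18,\qquad\|E\|\le\lambda/4\ \text{ on }\Omega.\tag{4.4}$$

*The model.* Let $\mathcal X$ consist of the cube $\{\pm1\}^r$, carrying mass $1/2$ uniformly, and $d-1$ further points of equal mass. Put $\kappa(x,y)=\frac12+2\lambda\langle x,y\rangle$ on the cube. Put $\kappa(x,x)=q:=2(d-1)(\lambda+\delta)\le1$ at each further point, and $\kappa=0$ elsewhere.

The nonzero eigenvalues are $1/4$, then $\lambda+\delta$ with multiplicity $d-1$, then $\lambda$ with multiplicity $r$. Thus $\delta_d=\delta$, and $\|\Phi_d\|^2=q$ at each further point. We show that noise lifts many of the eigenvalues $\lambda$ above $\theta$, while a typical eigenvalue $\lambda+\delta$ stays below it.

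We use the following consequence of Sylvester's law of inertia:

(∗) If $E$ is symmetric and $\|E\|<\theta$, then $UU^T+E$ and $U^T(I-E/\theta)^{-1}U$ have the same number of eigenvalues above $\theta$.

*The cube.* Let $V$ be the $n\times r$ matrix whose $i$th row is $\sqrt{2/n}\,X_i$ if $X_i$ is in the cube, and zero otherwise. Then $A/\Delta\succeq\lambda VV^T+E$. Define
$$T=\frac{V^TE^2V}{8\lambda}-\frac\beta{512}I+T_0,\qquad T_0=\lambda(V^TV-I)+\frac\lambda\theta V^TEV,$$
and let $\nu$ be the number of positive eigenvalues of $T$. We have $\theta\le2\lambda$, and $(1-x)^{-1}\ge1+x+x^2/2$ for $|x|<1$. So (∗) shows that, on $\Omega$, at least $\nu$ eigenvalues of $A/\Delta$ exceed $\theta$.

Entrywise second moments give $\mathbb E\|V^TV-I\|_F^2\le2r^2/n$ and $\mathbb E\|V^TEV\|_F^2\le Cr^2/(n\Delta)$. By (4.4) and $1/\Delta\le\lambda^2$,
$$\mathbb E\|T_0\|_F^2\le C/n\le C\eta^2r\beta^2.$$
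Between cube vertices, $\operatorname{Var}(E_{ij}\mid X)\ge3/(16n\Delta)$. Hence $\mathbb E\|EV\|_F^2\ge3r(n-1)/(32n\Delta)$, and (2.2) gives $\mathbb E[1_\Omega\|EV\|_F^2]\ge r/(16\Delta)$. On $\Omega$ we also have $0\preceq V^TE^2V\preceq C_0^2V^TV/\Delta$. Since $r\le1/\lambda\le n$, for small $\eta$ these estimates give
$$\mathbb E[1_\Omega\operatorname{tr}T]\ge r\beta/256,\qquad\mathbb E[1_\Omega\|T\|_F^2]\le Cr\beta^2.$$
Now $\operatorname{tr}T\le\sqrt\nu\,\|T\|_F$, so the Cauchy–Schwarz inequality yields $\mathbb E[1_\Omega\nu]\ge c_2r$. Fix $C_2=\lceil2/c_2\rceil$. Because $\nu\le r$,
$$\mathbb P(\Omega\text{ holds and the }d\text{th eigenvalue of }A/\Delta\text{ exceeds }\theta)\ge c_2/2.\tag{4.5}$$

*A further point.* Suppose $m$ vertices fall on a given further point. They have no edges to other vertices. Their block of $A/\Delta$ is $\ell vv^T+E'$, where $\ell=qm/n$, $v$ is the constant unit vector and $E'$ is a block of $E$. Terms involving $v$ are read as zero if $m=0$. Direct calculation gives
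$$\mathbb E\ell=\lambda+\delta,\qquad\operatorname{Var}\ell\le\frac1{nd},\qquad\mathbb E(v^TE'v)^2\le\frac3{n\Delta},\qquad\mathbb E\|E'v\|^2\le\frac{6\lambda}\Delta.$$
Since $1/\Delta=\lambda\beta\le\eta\beta$, (4.4) shows that
$$\xi=|\ell-\lambda|+|v^TE'v|+2\|E'v\|^2/\lambda$$
has mean at most $C\eta\beta$. Fix $\eta$ so small that $\mathbb P(\xi>\beta/512)\le c_2/4$.

Suppose $\Omega$ holds and $\xi\le\beta/512$. Then $\lambda/2\le\ell\le\theta$. Using $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$, we get
$$\ell\,v^T(I-E'/\theta)^{-1}v\le\lambda+\xi\le\theta.$$
By (∗), the block has no eigenvalue above $\theta$.

Combining this with (4.5), with probability at least $c_2/4$ the embedding $Z_A$ sends all $m$ vertices to the origin and $\ell\ge\lambda/2$. These vertices then contribute $mq/n=\ell$ to the loss. Summing over the $d-1$ points gives a risk of at least $(d-1)c_2\lambda/8$. $\square$

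*Proof of Theorem 4.1.* The lower bounds are Propositions 4.2–4.4.

If $d\le\sqrt\Delta$, then (3.4) gives $\|Z\|_F^2/n\le1+2C_0$ on $\Omega$, so both $\hat Z$ and $Z_A$ have bounded risk. Since $\delta\le\delta_d\le\lambda_d\le1/d$, Theorem 3.1 proves the upper bound in (4.2). For $\hat Z$ it gives the rate (4.1) with the additional term $d/(n\delta)$.

Suppose $d^2\sqrt\Delta\le n$. If $\delta\le d^{-2}$, the additional term is at most $1/(nd\delta^2)$. If $\delta>d^{-2}$, then $n\delta\ge\max(\sqrt\Delta,\Delta\delta)$. In both cases the term is absorbed.

For the remaining cases of (4.1), note that $Z=0$ has risk at most one, which suffices if $d>\sqrt\Delta$ or $nd\delta^2<1$. In all other cases, Proposition A.1 provides an estimator for which Theorem 3.1 holds with $N=n\sqrt{d\rho}\ge n$. Then $nd\delta^2\ge1$ gives $N\delta\ge\max(\sqrt\Delta,\Delta\delta)$, and the bias is again absorbed. $\square$

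## 5. Conclusions

We have found the best possible form of the feature map bound of [18], both for the adjacency spectral embedding and for arbitrary estimators. For fixed $d$, the smallest resolvable gap is set by the sampling of the vertices alone.

Sampling plays no role if the target is the embedding $Z_K$ of the kernel matrix itself, as in [17]. The threshold then falls to $(n\Delta)^{-1/2}$, the inverse square root of the number of edges. The number $\hat t$ from Algorithm 1 locates an eigenvalue of $K$ to the same precision. Both statements are proved in the Appendix.

**Theorem 5.1.** *Fix $d$, and let $n\to\infty$ with $\Delta\ge\log n$.*

*(i) Let $d\ge2$ and $0<\delta_n\le1/(16d)$. Let $K$ range over the positive semidefinite matrices with entries in $[0,1/n]$ and $\ell_d-\ell_{d+1}\ge\delta_n$. If $\delta_n\sqrt{n\Delta}\to\infty$, then $\sup_K\mathbb E\,\mathcal L(\hat Z,Z_K)\to0$. Otherwise no estimator has this property.*

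*(ii) Fix $(\kappa,F)$ with $\lambda_d>0$. Then $\hat t-\ell_d=O_{\mathbb P}((n\Delta)^{-1/2})$. If $\lambda_d$ is simple, then*
$$\sqrt n\,(\hat t-\lambda_d)\Rightarrow\mathcal N\big(0,\ \lambda_d^2\operatorname{Var}(\psi_d(X_1)^2)\big),$$
*which is also the limit law of the eigenvalue $\ell_d$ computed from $\kappa$ and $X$.*

The rule for choosing $d$ in [18] relies on estimated eigengaps. Part (ii) supplies such estimates at the parametric rate throughout the sparse range.

Our arguments leave three questions open. One is the minimax rate for $d=1$, where the constructions of Propositions 4.3 and 4.4 are unavailable. Another is whether (4.1) persists for $\Delta\ll\log n$, where (2.2) fails. The third is the analogue of Theorem 4.1 for the largest error over all vertices.

## Appendix: Additional proofs

*Proof of Lemma 3.5.* Write $h_j^+=\max(h_j,0)$. By (2.1),
$$\mathcal L(Z,Z_G)\le\sum_{j,k}c_{jk}^2\Big(\sqrt{h_j^+}\,1_{j\le d}-\sqrt{\mu_k}\,1_{k\le d}\Big)^2.$$
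Put $s=\mu_d+e$ and $e_{jk}=(h_j-\mu_k)c_{jk}=\hat v_j^T(H-G)v_k$. The sum of $e_{jk}^2$ over any $d$ rows, or any $d$ columns, is at most $de^2$.

For $j,k\le d$, the squared difference is at most $|h_j-\mu_k|$ and at most $(h_j-\mu_k)^2/\mu_d$. Using the Cauchy–Schwarz inequality for the first bound, these pairs contribute at most $\min(de,de^2/\mu_d)\le2de^2/s$.

Suppose exactly one index is at most $d$. The squared difference is then the retained eigenvalue $x$, namely $h_j^+$ or $\mu_k$. The other eigenvalue is at most $s$, by Weyl's inequality. If $x\le2s$, the term is at most $2sc_{jk}^2$. If $x>2s$, then $|h_j-\mu_k|\ge x/2$ and the term is at most $2e_{jk}^2/s$.

The total is thus at most $6de^2/s+2sp$. If $e\le\mu_d$, then $2sp\le4\mu_dp$. Otherwise $2sp\le2\mu_dp+4de\le2\mu_dp+8de^2/s$. $\square$

*Proof of Lemma 3.6.* Let $\Psi:l_2\to\mathbb R^n$ have rows $\Phi(X_i)/\sqrt n$, so that $\Psi\Psi^T=K$. Put $\sigma=\|\Psi^T\Psi-\operatorname{diag}(\lambda_j)\|_F$. The operator $\Psi^T\Psi$ is an average of $n$ independent terms with mean $\operatorname{diag}(\lambda_j)$ and Hilbert–Schmidt norm at most one. Hence $\mathbb E\sigma^2\le1/n$. With $\ell_k=0$ for $k>n$, the Hoffman–Wielandt inequality for compact self-adjoint operators [9] gives $\sum_k(\ell_k-\lambda_k)^2\le\sigma^2$.

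Choose an orthonormal basis $(o_k)$ of $l_2$ with $\Psi=\sum_{k\le n}\sqrt{\ell_k}\,v_ko_k^T$, and let $o_{kj}$ be the $j$th coordinate of $o_k$. Apply (2.1) with the isometries given by $o_1,\dots,o_d$ and by the first $d$ coordinate vectors:
$$\mathcal L(Z_G,\mathbf\Phi_d)\le\sum_{k,j}o_{kj}^2\big(\sqrt{\ell_k}\,1_{j\le d}-\sqrt{\lambda_k}\,1_{k\le d}\big)^2.$$
Let $m_{kj}=|\ell_k-\lambda_j|+|\ell_k-\lambda_k|$. Since $\sum o_{kj}^2(\ell_k-\lambda_j)^2=\sigma^2$, we have $\sum o_{kj}^2m_{kj}^2\le4\sigma^2$.

If $j,k\le d$, the squared difference is at most $m_{kj}^2/\lambda_d\le\lambda_dm_{kj}^2/\delta_d^2$. If exactly one index is at most $d$, then $m_{kj}\ge\delta_d$, and the squared difference is at most $\lambda_{d+1}+m_{kj}\le\lambda_dm_{kj}^2/\delta_d^2$. Summing proves the lemma. $\square$

When both the density and the dimension are large, the degree correction needs one more term.

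**Proposition A.1.** *If $d\le\sqrt\Delta$ and $d^2\sqrt\Delta>n$, then $d\rho>1$, and some estimator satisfies the bound of Theorem 3.1 with $N=n\sqrt{d\rho}$.*

*Proof.* The hypotheses give $d>n/\Delta$ and $\Delta>n^{2/3}$. Put $\eta=(d\rho)^{-1/2}<1$ and $r=\lceil1/\eta\rceil$. Then
$$\eta\ge d^{-1/2}\ge\Delta^{-1/4},\qquad\eta^3\rho\Delta\ge n^{1/4}.$$
Let $A^{(i)},P^{(i)}$ be the minors obtained by deleting vertex $i$, and let $A_i,P_i$ be the deleted columns without their $i$th entries. Let $\Pi_i$ project onto the $r$ leading eigenvectors of $A^{(i)}$. We estimate $q_i=\|P_i\|^2\le\rho\Delta$ by $\hat q_i=\|\Pi_iA_i\|^2$.

For a unit vector $x$ with $\Pi_ix=0$, positive semidefiniteness and Weyl's inequality give, on $\Omega$,
$$\langle x,P_i\rangle^2\le P_{ii}\,x^TP^{(i)}x\le\rho\big(\Delta/r+2C_0\sqrt\Delta\big)\le C\eta\rho\Delta.$$
Given $X$, the projection $\Pi_i$ is independent of $A_i$. By Hoeffding's and Bernstein's inequalities, with probability at least $1-n^{-10}$, every $i$ satisfies
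$$\|\Pi_i(A_i-P_i)\|^2\le Cr\log n\le C\eta^2\rho\Delta,\qquad|\langle P_i,A_i-P_i\rangle|\le C\rho\sqrt{\Delta\log n}.$$
Add these conditions to $\Omega$. Then $\max_i|\hat q_i-q_i|\le C\eta\rho\Delta$.

In (3.3), use $(uA_{ij})^2-W_{ij}^2=u^2P_{ij}^2+2u^2P_{ij}(A_{ij}-P_{ij})$, and note that $\tilde f(w)$ and $g(w)-w^2$ have derivatives $O(w^2)$. For $t\le1/d$, which covers the value used in the proof of Theorem 3.1, this gives
$$\|R_0-u^2\operatorname{diag}(\hat q_i)\|\le\frac C{nt^2}\Big(t+\sqrt{\frac{\log n}\Delta}+u+\eta\Big)\le\frac{C\eta}{nt^2}.$$

Now run Algorithm 1 with $D-\operatorname{diag}(\hat q_i)$ in place of $D$. This adds $tu^2\operatorname{diag}(\hat q_i)$ to $H_t$, so Proposition 3.3 holds with
$$R_1=t\big(u^2\operatorname{diag}(\hat q_i)-(1-u^2)R_0\big)Y,\qquad\|R_1\|\le\frac{C\eta}{nt}=\frac C{Nt}.$$
Since $\hat q_i\le D_{ii}$, the bound on $\Gamma$ and the statements in (3.4) remain valid. The proofs of Proposition 3.4 and Theorem 3.1 now apply unchanged. $\square$

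*Proof of Theorem 5.1.* (i) Lemma 3.5 with $G=K$ bounds the risk by $Cd/\sqrt\Delta+4\ell_d\,\mathbb E[1_\Omega p]$. If $\ell_d<2C_1\Delta^{-1/2}$, this is $O(\Delta^{-1/2})$.

Otherwise take $t=(\ell_d+\ell_{d+1})/2$, so that $p\le2Q(t,\delta_n/2)$. Proposition 3.4 and $p\le2d$ give, with a constant $C_d$ depending on $d$,
$$\ell_d\,\mathbb E[1_\Omega p]\le C_d\Big(\frac1{\sqrt\Delta}+\min\Big\{\ell_d,\frac1{\ell_d\,n\Delta\delta_n^2}\Big\}\Big)\le C_d\Big(\frac1{\sqrt\Delta}+\frac1{\delta_n\sqrt{n\Delta}}\Big).$$

For the converse, use the orthonormal vectors $w_0=\mathbf 1/\sqrt n$ and $w_k(i)=\sqrt{2/n}\cos(\pi k(i-\frac12)/n)$. With $b=1/(16d)$ and $a\in\{d-1,d\}$, put
$$K_a=\tfrac12w_0w_0^T+2b\sum_{k=1}^{d-2}w_kw_k^T+b\,(w_{d-1}w_{d-1}^T+w_dw_d^T)+\delta_nw_aw_a^T.$$
Both matrices have gap $\delta_n$ at $d$, and $nK_a$ has entries in $[1/4,3/4]$. The last column of each target is orthogonal to the column space of the other, so the loss between the targets is at least $b$.

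The Kullback–Leibler divergence between the two graph laws is at most
$$\frac{16}{3\rho}\cdot\frac{\Delta^2}2\|K_d-K_{d-1}\|_F^2\le6n\Delta\delta_n^2.$$
By (4.3), every estimator has worst-case risk at least $cb\exp(-6n\Delta\delta_n^2)$.

(ii) With probability tending to one, $\ell_d\ge\lambda_d/2$. Condition on such an $X$, and let $\gamma=M/\sqrt{n\Delta}$ for a fixed $M>0$.

If $\hat t\le\ell_d-\gamma$, then
$$Q(\ell_d-\gamma,\gamma)=\sum_{k\le d\le j}c_{jk}^2\ge d-(d-1)=1.$$
Likewise, $\hat t>\ell_d+\gamma$ forces $Q(\ell_d+\gamma,\gamma)\ge1$. By Proposition 3.4 and Markov's inequality,
$$\limsup_n\,\mathbb P(|\hat t-\ell_d|>\gamma)\le\frac{Cd}{\lambda_d^2M^2}.$$
This proves the first assertion, and it shows that $\sqrt n(\hat t-\ell_d)\to0$ in probability.

If $\lambda_d$ is simple, first-order perturbation of $\operatorname{diag}(\lambda_j)$ by $\Psi^T\Psi-\operatorname{diag}(\lambda_j)$ gives
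$$\ell_d=\frac1n\sum_i\lambda_d\psi_d(X_i)^2+O_{\mathbb P}(1/n).$$
The summands are bounded by one, so the central limit theorem applies. $\square$
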